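\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbf{e}}
\newcommand{\EE}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\Ent}{\operatorname{Ent}_\mu}
\newcommand{\Var}{\operatorname{Var}_\mu}
\newcommand{\cLS}{c_{\rm LS}}

\title[The path bound for the log-Sobolev constant]{A direct proof of the path bound for the log-Sobolev constant on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ma, Wang and Wu bounded the logarithmic Sobolev constant of a reversible nearest-neighbor Markov process on a finite connected graph in terms of random paths. We give a short self-contained proof of their theorem, with the constant $\log(e^2+1)$ lowered to $2$. One inequality in a real variable replaces both the lemma of Rothaus and the lemma of Barthe and Roberto. A separate refinement halves the resulting bound, after which the coefficient of the entropy term is optimal.
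\end{abstract}

\maketitle

\noindent{\bf MSC 2020:} 60E15; 05C81; 39B72.

\medskip
\noindent{\bf Keywords:} graph; log-Sobolev inequality; path method; entropy.

\section{Introduction}

Throughout, $G=(V,E)$ is a finite connected graph with at least two vertices and no loops. Edges are oriented, and $E$ contains $(y,x)$ whenever it contains $(x,y)$. Rates $q(x,y)>0$, $(x,y)\in E$, define a Markov generator
$$
\LL f(x)=\sum_{y:\,(x,y)\in E}q(x,y)\big(f(y)-f(x)\big).
$$
We suppose that $\LL$ is {\it reversible} for a probability measure $\mu$, so that $Q(x,y):=\mu(x)q(x,y)$ is symmetric. With $D_\e f:=f(y)-f(x)$ for $\e=(x,y)$, its Dirichlet form is
$$
\EE(f,f)=\frac12\sum_{\e\in E}(D_\e f)^2Q(\e).
$$

For $f$ real and $g\ge0$, and with $0\log0=0$, write
$$
\Var(f)=\mu(f^2)-\mu(f)^2,\qquad \Ent(g)=\mu(g\log g)-\mu(g)\log\mu(g).
$$
The {\it Poincar\'e constant} $c_{\rm P}$ and the {\it log-Sobolev constant} $\cLS$ are the least numbers such that, for every $f:V\to\mathbb R$,
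\begin{equation}\label{LS}
\Var(f)\le c_{\rm P}\,\EE(f,f),\qquad \Ent(f^2)\le 2\cLS\,\EE(f,f).
\end{equation}

\vskip0.3cm
Path estimates for $c_{\rm P}$ go back to Jerrum and Sinclair \cite{JS} and to Diaconis and Stroock \cite{DS}. Sinclair \cite{Sin} allowed random paths, and Kahale \cite{Ka} used length functions. For $\cLS$, the basic theory is in Diaconis and Saloff-Coste \cite{DSC}, and a path method was developed by Roberto \cite{Rob}. Ma, Wang and Wu \cite[Theorem 2.1]{MWW} then found the bound \eqref{MWW} below. Their proof, the only one we know, centers $f$ by the lemma of Rothaus \cite{Rot} and linearizes the entropy by a lemma of Barthe and Roberto \cite{BR}. It then applies a weighted Poincar\'e inequality and the Donsker--Varadhan formula.

\vskip0.3cm
Our aim is to prove their theorem without centering and without either lemma. The idea is to compare $f\ge0$ with its $L^2$ norm instead of its mean. The entropy is then bounded pointwise, with an explicit weight, and the usual path argument applies at once.

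\vskip0.3cm
Section 2 contains the complete proof. Section 3, which is not needed for it, gains a further factor $2$. Section 4 tests that refinement on the complete graph.

\section{Logarithmic Sobolev inequality}

\subsection{Length functions and random paths}

A {\it length function} is a symmetric map $w:E\to(0,\infty)$. For each ordered pair $x\ne y$, let $\gamma_{xy}$ be a random, possibly deterministic, path from $x$ to $y$ that visits no vertex twice. We identify it with the set of its edges, oriented from $x$ towards $y$, and we put $\gamma_{xx}=\emptyset$. Its length is $|\gamma_{xy}|_w=\sum_{\e\in\gamma_{xy}}w(\e)$. Writing $\mathbb E^\gamma$ for the average over the paths, set
\begin{equation}\label{L}
L_{w,\e}(x):=\mathbb E^\gamma\sum_{y\in V}1_{\gamma_{xy}}(\e)\,|\gamma_{xy}|_w\,\mu(y).
\end{equation}
In this notation the classical path estimate reads
\begin{equation}\label{P}
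c_{\rm P}\le\max_{\e\in E}\frac{\mu(L_{w,\e})}{Q(\e)w(\e)},
\end{equation}
and the theorem of Ma, Wang and Wu states that, for any choice of random paths,
\begin{equation}\label{MWW}
\cLS\le\inf_w\max_{\e\in E}\frac{\Ent(L_{w,\e})+\mu(L_{w,\e})\log(e^2+1)}{Q(\e)w(\e)}.
\end{equation}

\subsection{The path bound}

\begin{thm}\label{main}
In the setting of Section 1, for any random paths and any length function $w$,
\begin{equation}\label{bound}
\cLS\le\max_{\e\in E}\frac{\Ent(L_{w,\e})+2\mu(L_{w,\e})}{Q(\e)w(\e)}.
\end{equation}
\end{thm}

Since $2<\log(e^2+1)$, taking the infimum over $w$ gives \eqref{MWW}. The proof uses one calculus inequality.

\begin{lem}\label{scalar}
For every $t\ge0$,
$$
t^2\log t^2-t^2+1\le(t-1)^2\Big(2+2\log\frac{t+2}{3}\Big).
$$
\end{lem}

\begin{proof}
By continuity we may take $t>0$. The left side $\Phi(t)$ satisfies $\Phi(1)=\Phi'(1)=0$, and $\Phi''(t)=4+4\log t$ is concave. Taylor's formula and Jensen's inequality for the probability density $2(1-s)$ on $[0,1]$, whose mean is $1/3$, give
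$$
\Phi(t)=(t-1)^2\int_0^1\Phi''\big(1+s(t-1)\big)(1-s)\,ds\le\frac{(t-1)^2}{2}\,\Phi''\Big(\frac{t+2}{3}\Big).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\EE(|f|,|f|)\le\EE(f,f)$, and by homogeneity, it is enough to consider $f\ge0$ with $\mu(f^2)=1$. Then $\mu(f)\le1$, so the function
$$
\varphi:=2+2\log\frac{f+2}{3}
$$
is positive and satisfies $\mu(e^{\varphi-2})=(5+4\mu(f))/9\le1$.

For every $x$, again because $\mu(f)\le1$,
$$
(f(x)-1)^2\le f(x)^2-2f(x)\mu(f)+1=\sum_y(f(x)-f(y))^2\mu(y).
$$
The Cauchy--Schwarz inequality along $\gamma_{xy}$ bounds $(f(x)-f(y))^2$ by $|\gamma_{xy}|_w\sum_{\e\in\gamma_{xy}}(D_\e f)^2/w(\e)$. Averaging over the paths, we get
$$
(f(x)-1)^2\le\sum_{\e\in E}\frac{(D_\e f)^2}{w(\e)}\,L_{w,\e}(x).
$$
Hence, by Lemma \ref{scalar},
\begin{equation}\label{chain}
\Ent(f^2)\le\mu\big((f-1)^2\varphi\big)\le\sum_{\e\in E}\frac{(D_\e f)^2}{w(\e)}\,\mu(L_{w,\e}\,\varphi).
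\end{equation}

Finally, for any function $L\ge0$, the bound $\mu(e^{\varphi-2})\le1$ implies
\begin{equation}\label{young}
\mu(L\varphi)\le\Ent(L)+2\mu(L).
\end{equation}
Indeed, if $L\not\equiv0$, apply Young's inequality $uv\le u\log u-u+e^v$ with $u=L/\mu(L)$ and $v=\varphi-2$, and integrate. By \eqref{young}, the right side of \eqref{chain} is at most $\sum_\e(D_\e f)^2Q(\e)=2\EE(f,f)$ times the maximum in \eqref{bound}.
\end{proof}

\begin{rmk}
The path step is the classical one, and \eqref{young} is the usual entropy inequality. Both are also used in \cite{MWW}. Pointwise comparison of $\Phi(t)$ with $(t-1)^2$ is a standard way to bound relative entropy by Hellinger distance; see Birg\'e and Massart \cite{BM} and Sason and Verd\'u \cite{SV}. Combining Taylor's formula with Jensen's inequality is a device borrowed from a well-known proof of Pinsker's inequality. The point here is that the resulting weight $\varphi$ is positive and satisfies $\mu(e^\varphi)\le e^2$, which are exactly the properties that \eqref{chain} and \eqref{young} require.
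\end{rmk}

\section{A sharper bound}

The proof above charges every edge of a path, although only those on which $f$ decreases are needed. Exploiting this gives the Poincar\'e bound \eqref{P} with half of the entropy added.

\begin{thm}\label{sharp}
In the setting of Section 1, for any random paths and any length function $w$,
\begin{equation}\label{half}
\cLS\le\max_{\e\in E}\frac{\mu(L_{w,\e})+\frac12\Ent(L_{w,\e})}{Q(\e)w(\e)}.
\end{equation}
\end{thm}

We first move the center in Lemma \ref{scalar} to the mean. A shifted Taylor expansion of $t^2\log t^2$ is also used, for a problem on cycles, in \cite[Appendix A]{CLL}.

\begin{lem}\label{mean}
Let $f\ge0$ with $\mu(f^2)=1$, and put $m=\mu(f)$ and $\psi=2+\log\frac{f^2+2}{3}$. Then
$$
\Ent(f^2)\le\mu\big((f-m)^2\psi\big).
$$
\end{lem}

\begin{proof}
Let $a=m^2\in(0,1]$. Take $t=f/m$ in Lemma \ref{scalar} and multiply by $a$. Since $(f+2m)^2\le(f^2+2)(1+2a)$ by Cauchy--Schwarz,
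$$
f^2\log f^2-f^2\log a-f^2+a\le(f-m)^2\Big(\psi+\log\frac{1+2a}{3a}\Big).
$$
Integrating, with $\mu((f-m)^2)=1-a$, gives $\Ent(f^2)\le\mu((f-m)^2\psi)+R(a)$, where
$$
R(a)=a\log a+(1-a)\Big(1+\log\frac{1+2a}{3}\Big).
$$
One computes
$$
R(1)=R'(1)=0,\qquad R''(a)=\frac{1-4a}{a(1+2a)^2}.
$$
So $R\le0$ on $[1/4,1]$ by concavity. As $R(0+)=1-\log3<0$, convexity gives $R\le0$ on $(0,1/4]$ as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $f$, $m$ and $\psi$ be as in Lemma \ref{mean}. Then $\psi>0$ and $\mu(e^{\psi-2})=1$, so \eqref{young} holds with $\psi$ in place of $\varphi$. With $r_\pm=\max(\pm r,0)$, set
$$
h(x)=\sum_y\big(f(x)-f(y)\big)_+^2\,\mu(y),\qquad k(x)=\sum_y\big(f(x)-f(y)\big)_-^2\,\mu(y).
$$
We have $h+k=(f-m)^2+\Var(f)$, and $\mu(h)=\mu(k)$ by symmetry. Hence $\mu(k)=\Var(f)$.

As functions of the value $f(x)$, $k$ is nonincreasing and $\psi$ is increasing. Summing $(k(x)-k(y))(\psi(x)-\psi(y))\le0$ against $\mu(x)\mu(y)$ gives Chebyshev's inequality $\mu(k\psi)\le\mu(k)\mu(\psi)$. By Lemma \ref{mean},
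$$
\Ent(f^2)\le\mu(h\psi)+\mu(k\psi)-\mu(k)\mu(\psi)\le\mu(h\psi).
$$

Now $(f(x)-f(y))_+\le\sum_{\e\in\gamma_{xy}}(D_\e f)_-$. The Cauchy--Schwarz inequality along the path, followed by \eqref{young}, yields
$$
\mu(h\psi)\le\sum_{\e\in E}\frac{(D_\e f)_-^2}{w(\e)}\,\mu(L_{w,\e}\,\psi)
\le\sum_{\e\in E}\frac{(D_\e f)_-^2}{w(\e)}\big(\Ent(L_{w,\e})+2\mu(L_{w,\e})\big).
$$
Since $Q$ is symmetric, $\sum_\e(D_\e f)_-^2Q(\e)=\EE(f,f)$, and \eqref{half} follows.
\end{proof}

\section{An example}

Take the complete graph on $n\ge2$ vertices with $q\equiv1/(n-1)$. Here $\mu$ is uniform and $Q\equiv1/(n(n-1))$. Choose $w\equiv1$ and $\gamma_{xy}=\{(x,y)\}$. For $\e=(x_0,y_0)$ we have $L_{w,\e}=\frac1n1_{\{x_0\}}$, so that
$$
\frac{\mu(L_{w,\e})}{Q(\e)}=1-\frac1n,\qquad\frac{\Ent(L_{w,\e})}{Q(\e)}=\Big(1-\frac1n\Big)\log n.
$$
On the other hand, the indicator $f$ of one vertex has $\Ent(f^2)=(\log n)/n$ and $\EE(f,f)=1/n$. By \eqref{LS} and Theorem \ref{sharp},
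$$
\frac12\log n\le\cLS\le\Big(1-\frac1n\Big)\Big(1+\frac12\log n\Big).
$$
The ratio of the two bounds tends to $1$ as $n\to\infty$. Therefore the coefficient $\frac12$ in \eqref{half} cannot be lowered, even if $\mu(L_{w,\e})$ is multiplied by an arbitrary absolute constant.

\begin{thebibliography}{99}

\bibitem{BR} F. Barthe and C. Roberto, Sobolev inequalities for probability measures on the real line, {\it Studia Math.} {\bf 159} (2003), 481--497.

\bibitem{BM} L. Birg\'e and P. Massart, Minimum contrast estimators on sieves: exponential bounds and rates of convergence, {\it Bernoulli} {\bf 4} (1998), 329--375.

\bibitem{CLL} L. Chen, N. Lam and G. Lu, Sharp uniform stability of the logarithmic Sobolev inequality on finite cycles and stability of the cubic Sobolev inequality, arXiv:2610.05347 (2026).

\bibitem{DSC} P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, {\it Ann. Appl. Probab.} {\bf 6} (1996), 695--750.

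\bibitem{DS} P. Diaconis and D. Stroock, Geometric bounds for eigenvalues of Markov chains, {\it Ann. Appl. Probab.} {\bf 1} (1991), 36--61.

\bibitem{JS} M. Jerrum and A. Sinclair, Approximating the permanent, {\it SIAM J. Comput.} {\bf 18} (1989), 1149--1178.

\bibitem{Ka} N. Kahale, A semidefinite bound for mixing rates of Markov chains, {\it Random Structures Algorithms} {\bf 11} (1997), 299--313.

\bibitem{MWW} Y. Ma, R. Wang and L. Wu, Log-Sobolev, isoperimetry and transport inequalities on graphs, arXiv:1505.04552 (2015).

\bibitem{Rob} C. Roberto, A path method for the logarithmic Sobolev constant, {\it Combin. Probab. Comput.} {\bf 12} (2003), 431--455.

\bibitem{Rot} O. S. Rothaus, Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities, {\it J. Funct. Anal.} {\bf 64} (1985), 296--313.

\bibitem{SV} I. Sason and S. Verd\'u, $f$-divergence inequalities, {\it IEEE Trans. Inform. Theory} {\bf 62} (2016), 5973--6006.

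\bibitem{Sin} A. Sinclair, Improved bounds for mixing rates of Markov chains and multicommodity flow, {\it Combin. Probab. Comput.} {\bf 1} (1992), 351--370.

\end{thebibliography}

\end{document}
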